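\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{assum}{Assumption}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\esssup}{\operatorname{ess\,sup}}

\begin{document}

\title{Insurability of heavy tail losses from finite data: least safe premium and near-optimality of the combination of traditional and parametric insurance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An insurer holds $n$ independent observations of a loss with its covariates, and $m-n$ further observations of the covariates alone. It may choose any contract from these data, but the premium must be safe: whatever the distribution, it must cover the expected payout with probability at least $1-\delta$, where $1\le\log(1/\delta)\le n$. For every distribution and every closed convex coverage target, we determine the least expected safe premium up to universal constants, and up to a factor tending to one when $\delta\to0$ and $\log(1/\delta)=o(m)$. No moment condition is needed. The answer is a convex program that splits the payout into an index-based part and a capped loss-based part. Requiring both parts to be non-negative, as in a hybrid product, raises its value by a factor of at most $e/(e-1)$, and this is sharp. When the loss depends on the covariates through a known continuous score and increases stochastically with it, we give a hybrid contract, calibrated without a loss model, that is optimal up to a factor of order $1+\log(m/n)$ in price and a constant factor in the uninsured share of the loss. We finally study uninsured shares polynomially smaller than $1/n$. In a Pareto model where the index drives the scale of the loss, the hybrid contract can be cheaper than a capped indemnity by a power of $n$. In the model of Lopez and Nkameni with bounded tail index, the capped indemnity solves the program to first order, however large $m$ is.
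\end{abstract}

\noindent{\bf Short title:} Insurability of heavy-tailed losses from finite data.

\section{Introduction}

Natural disasters and cyber incidents are hard to insure for two reasons. Their losses are heavy-tailed, sometimes with infinite expectation, and records of these losses are short. An insurer who offers a high limit is therefore pricing events that it has never seen. The physical or technical variables that accompany a loss are often much better documented than the loss itself. Parametric insurance, whose payout is a function of such variables, is for this reason regularly proposed as a way to extend what can be insured.

\cite{LN} turn this proposal into a product and a method. The product indemnifies moderate losses in the traditional way and pays large ones from an index. The method calibrates it from a small sample of losses and a large sample of covariates, using a criterion based on the ratio of compensation to loss. They prove an expansion for their estimator within a given family of contracts, and find empirically that the product improves on a capped indemnity. The form of the contract is postulated, and the underlying question remains open. Among all contracts and all statistical methods, how much protection can be sold on the basis of these two samples, and at what price?

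We answer this question for an insurer who must justify its premium from the data. The only requirement is that, whatever the distribution, the premium falls below the expected payout with probability at most $\delta$. We give the parametric part no advantage in claim management costs or in speed. The hybrid architecture nevertheless comes out of the solution. Put $r=\log(1/\delta)$. Up to constants, with $n$ observed losses and $m$ observed covariates, a premium $b$ supports loss-based payments up to $bn/r$ and total payments up to $bm/r$. Whatever is paid between these two levels is dominated by an index payment whose whole expected cost is at most of order $b$.

\textbf{Review of literature.}

Optimal index contracts for a known distribution are studied by \cite{ZTW} and \cite{LP}, and their basis risk for extreme losses by \cite{LT}. Combinations with indemnity insurance have been motivated by moral hazard \citep{DR} and by administrative costs \citep{Zhang}. Contracts under an exogenous set of priors are considered for example by \cite{CDS}. Insurability under an unknown distribution is studied by \cite{SA} in a sequential setting without covariates. In our setting the ambiguity is determined by the two sample sizes, and the contract is free.

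On the statistical side, \cite{BS} showed that the mean of an unrestricted distribution has no useful confidence bound. For one sample of a fixed bounded variable, the relevant quantity is the information projection of \cite{HT}. \cite{SR} show that the betting intervals of \cite{WR} match the corresponding lower bound on the width, up to a factor two and a logarithmic term. See \cite{DBJ} for asymptotic optimality, and \cite{VEK} for the optimality of relative entropy balls in data-driven optimization in a large deviations regime. Our premium formula is a two-sample version of the betting construction, and our duality lemma extends that of Honda and Takemura.

Splitting a mean between a labeled and an unlabeled sample is the principle of semi-supervised and prediction-powered inference \citep{ZBC,PPI}, which has also been combined with betting \citep{CSG}. The optimality results we know of in that field, such as \cite{LK}, concern variances, as do the gains obtained for extremes by \cite{AEZ}. Our concern is the total premium of contracts whose limits are so high that the unobserved tail contributes to it at first order. This requires bounds that are uniform over distributions and contracts, and that apply when the contract is itself chosen from the data. To our knowledge, these bounds and the two sharp constants $e/(e-1)$ below are new.

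\textbf{Structure of the paper.}
\begin{enumerate}
\item Section \ref{sec:frame} defines safe procedures and gives an explicit safe premium.
\item Section \ref{sec:least} characterizes the least safe premium and shows that hybrid covers nearly attain it.
\item Section \ref{sec:calib} gives, for a monotone index, an explicit approximation of this premium and a calibration method that needs no loss model.
\item Section \ref{sec:comp} compares the optimum with a capped indemnity in two Pareto-type models.
\end{enumerate}
All proofs are in section \ref{sec:app}.

\section{Safe premiums}\label{sec:frame}

We describe the constraint of the insurer in section \ref{sec:data} and the objective of the policyholder in section \ref{sec:target}. Section \ref{sec:formula} introduces the premium formula used throughout.

\subsection{Data and procedures}\label{sec:data}

Let $P$ be the law of $(Y,\W)$, where $Y\ge0$ is the loss and $\W\in\mathbb R^d$ are the covariates. Out of $m$ independent copies, the insurer observes $(Y_i,\W_i)_{i\le n}$ and $(\W_j)_{n<j\le m}$. We put $k=m-n$ and $r=\log(1/\delta)$, and assume throughout that
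$$1\le r\le n<m.$$
For a law $Q$, we write $E_Q$ for integration over a new pair $(Y,\W)$, and $\PP_Q,\EE_Q$ for probability and expectation over the data. We abbreviate $E_P$ to $E$.

A \emph{cover} is a Borel function $X(y,\w)\in[0,\infty)$, identified with $X(Y,\W)$. A \emph{procedure} computes from the data, possibly with randomization, a cover $\hat X$ (jointly measurable in all its arguments) and a premium $\hat\pi\in[0,\infty]$.

\begin{definition}
A procedure is \emph{safe} if $\PP_Q(\hat\pi<E_Q[\hat X])\le\delta$ for every law $Q$.
\end{definition}

By the law of large numbers, $\{\hat\pi<E_Q[\hat X]\}$ is the event that a large portfolio of independent policies has a negative result per policy. No amount of pooling removes this risk.

\subsection{Coverage targets}\label{sec:target}

A \emph{target} is a non-empty convex set $\C$ of covers that is closed under $P$-almost sure convergence, and hence under modification on null sets. It contains the covers that the policyholder finds good enough. One example is $\{X:X\ge X_0\text{ a.s.}\}$ for a given $X_0$.

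The main example comes from the criterion $E[L(X/Y-f(\pi))]$ of \cite{LN}. Let $\ell:[0,\infty)\to[0,1]$ be continuous and convex, with $\ell(0)=1$, $\ell>0$ on $[0,1)$ and $\ell=0$ on $[1,\infty)$. With the convention $x/0=1$, define the \emph{protection gap} and the associated targets
$$G(X)=E[\ell(X/Y)],\qquad \C_p=\{X:G(X)\le p\},\quad p>0.$$
At a given price, and with the ratio capped at one, their criterion with $L(x)=x$ corresponds to $\ell(x)=(1-x)_+$. Then $G$ is the expected uninsured share of the loss. Their choice $L(x)=-e^{-\mu x}$ corresponds to $\ell(x)=(e^{-\mu x}-e^{-\mu})_+/(1-e^{-\mu})$. We will use
\begin{equation}\label{eq:G}
\ell(1/2)P(Y>2X)\le G(X)\le P(Y>X).
\end{equation}

The quantity we want to determine is the least safe premium of a target,
$$\pi^*(\C)=\inf\left\{\EE_P[\hat\pi]:(\hat X,\hat\pi)\text{ is safe and }\PP_P(\hat X\in\C)=1\right\}.$$
The design of the procedure may be tuned to $P$, for instance through a loss model that happens to be right. Its safety must not depend on that model.

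\subsection{A premium formula}\label{sec:formula}

A \emph{split} is a triple $(\kappa,\phi,Z)$, with $\kappa>0$ and Borel functions $\phi(\w)$ and $Z(y,\w)$ such that
$$0\le\phi\le k\kappa,\qquad Z\le n\kappa,\qquad \phi+Z\ge0.$$
The cover $\phi+Z$ consists of an index payment $\phi$ and a loss adjustment $Z$. Each has a limit proportional to the size of the sample used to price it. Let $\Lambda(x)=-\log(1-x)$ for $x\le 1$, with $\Lambda(1)=\infty$, and define
\begin{equation}\label{eq:Pi}
\Pi=\kappa\Big\{r+\sum_{i\le n}\Lambda\Big(\frac{Z(Y_i,\W_i)}{n\kappa}\Big)+\sum_{n<j\le m}\Lambda\Big(\frac{\phi(\W_j)}{k\kappa}\Big)\Big\}.
\end{equation}

\begin{lemma}\label{lem:safe}
For every split, every law $Q$ and every real $x$,
$$\PP_Q(\Pi\le x)\le\delta\exp\{-(E_Q[\phi+Z]-x)/\kappa\}.$$
In particular, selling $\phi+Z$ at the premium $\Pi_+$ is safe.
\end{lemma}

The expectation of $\Pi$ under $P$ is
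$$J(\kappa,\phi,Z)=r\kappa+n\kappa E\Big[\Lambda\Big(\frac{Z}{n\kappa}\Big)\Big]+k\kappa E\Big[\Lambda\Big(\frac{\phi}{k\kappa}\Big)\Big],$$
a jointly convex function of the split. Since $\Lambda(x)\ge x$,
\begin{equation}\label{eq:Jlow}
J(\kappa,\phi,Z)\ge r\kappa+E[\phi+Z].
\end{equation}
The term $r\kappa$ is a minimum rate on line: $r/n$ per unit of the loss-based limit, but only $r/m$ per unit of the total limit. With $\inf\emptyset=\infty$, we set
$$\rho(X)=\inf\{J(\kappa,\phi,Z):\phi+Z=X\ P\text{-a.s.}\},\qquad\rho(\C)=\inf_{X\in\C}\rho(X).$$

\section{The least safe premium}\label{sec:least}

Section \ref{sec:char} shows that no procedure does substantially better than (\ref{eq:Pi}). We then measure the cost of two practical restrictions: the loss adjustment cannot be negative (section \ref{sec:hyb}), and the split cannot be tuned to $P$ (section \ref{sec:adapt}).

\subsection{Characterization}\label{sec:char}

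Let $\omega=(1+\sqrt{r/m})^2\le4$ and $c_r=\int_0^1(1-e^{-r\theta^2/4})\,d\theta\ge\max(0.07,\,1-2/\sqrt r)$.

\begin{theorem}\label{th:main}
Let $P$ be any law and $\C$ any target. Every safe procedure satisfies
\begin{equation}\label{eq:conv}
\PP_P\Big(\hat X\in\C\text{ and }\hat\pi<(1-\theta)\frac{\rho(\C)}{\omega}\Big)\le\delta^{\theta^2/4},\qquad0<\theta<1.
\end{equation}
Moreover,
$$\frac{c_r}{\omega}\,\rho(\C)\le\pi^*(\C)\le(1+\delta)\rho(\C).$$
In particular $\pi^*(\C)=(1+o(1))\rho(\C)$ when $r\to\infty$ and $r/m\to0$, uniformly in $P$, $\C$, $n$ and $d$.
\end{theorem}

The proof is given in section \ref{pf:main}. A search over all contracts and all statistical methods is thus reduced to a convex program.

The lower bound does not come from ignorance of the tail index. Its proof only uses safety under laws $Q$ such that $dQ/dP$ is bounded above and away from zero, and is constant for large $y$. Under such a law, the conditional tail of $Y$ is eventually that of $P$ multiplied by a factor that depends on $\w$ alone and is bounded above and away from zero. The theorem therefore also binds an insurer who knows that the conditional tails are of Pareto type and knows their index exactly.

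\subsection{Near-optimality of hybrid covers}\label{sec:hyb}

A negative $Z$ means that part of the index payment is taken back after the loss has been assessed, which is contrary to the purpose of a parametric product. We call a split \emph{hybrid} if $Z\ge0$. The index payment is then final, and it is topped up by a capped traditional payment. Each component is priced on its own sample.

\begin{theorem}\label{th:hyb}
For every split $(\kappa,\phi,Z)$, with $X=\phi+Z$, there is a hybrid split $(\kappa',\phi',Z')$ with $Z'=(X-\phi')_+$ such that, for every $P$,
$$J(\kappa',\phi',Z')\le\frac{e}{e-1}\,J(\kappa,\phi,Z).$$
No smaller constant is valid for all $m$ and $P$, even if the hybrid split may depend on $P$ and is only required to pay at least $X$ almost surely.
\end{theorem}

The proof, in section \ref{pf:hyb}, is constructive. The hybrid cover pays $\max(X,\phi')\ge X$ in every state, so the comparison does not depend on the criterion of the policyholder. If $X\le Y$, the top-up never exceeds the remaining loss $(Y-\phi')_+$. In the asymptotic regime of Theorem \ref{th:main}, hybrid covers thus reach each target $\C_p$ at no more than $1.582+o(1)$ times the least safe premium.

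The theorem also constrains every other design. By (\ref{eq:Jlow}), if $\rho(X)<b$, there are $\kappa>0$ and $\phi\ge0$ with
\begin{equation}\label{eq:struct}
X\le n\kappa+\phi(\W)\le m\kappa\ \text{ a.s.},\qquad r\kappa+E[\phi]\le2b.
\end{equation}
This is the structure announced in the introduction.

\subsection{Pricing without knowledge of the distribution}\label{sec:adapt}

The best split of a given cover depends on the conditional law of $Y$, which is hard to learn when $d$ is large. We now use a split that can be read from the contract. Let $h(\w)=\sup_yX(y,\w)$ be its exposure.

\begin{assum}\label{a:supp}
The cover $X$ is bounded and non-decreasing in $y$. For every $y$, $P(Y>y|\W)>0$ a.s. Moreover $\esssup h(\W)=\sup h$.
\end{assum}

The condition on $Y$ holds for all conditional laws of Pareto type. Suppose $r>1$, and put $\chi=1-1/e$ and $\eta=r^{-1/2}$. Let $\mathcal K$ be the set of $\kappa=(1+\eta)^j$, $j\in\mathbb Z$, such that $m\kappa\ge\sup h$. For $\kappa\in\mathcal K$, let $\Pi_\kappa$ be the premium (\ref{eq:Pi}) of the split
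$$\phi_\kappa=(h-n\kappa)_+,\qquad Z_\kappa=\chi X-\phi_\kappa,$$
and let
$$\hat\pi_X=\frac1{\chi(1-\eta)}\inf_{\kappa\in\mathcal K}\max(\Pi_\kappa,r\kappa).$$

\begin{theorem}\label{th:adapt}
For every bounded cover $X$, the procedure $(X,\hat\pi_X)$ is safe. Under Assumption \ref{a:supp},
$$\EE_P[\hat\pi_X]\le\frac e{e-1}\,\frac{(1+\eta)(1+\eta^2)}{1-\eta}\,\rho(X).$$
Conversely, let $X=\mathbf 1_{y>1}$, $r\to\infty$, $r/n\to0$ and $n/m\to0$. Any sequence of safe procedures $(X,\hat\pi)$ satisfies
$$\liminf\ \sup_P\frac{\EE_P[\hat\pi]}{\rho(X)}\ge\frac e{e-1},$$
where the supremum is over the laws satisfying Assumption \ref{a:supp}.
\end{theorem}

The proof is in section \ref{pf:adapt}. For pricing a given cover, the worst-case asymptotic cost of having no loss model is therefore exactly $e/(e-1)$. No smoothness is assumed, and the dimension of $\W$ plays no role.

\section{Calibration from return periods}\label{sec:calib}

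We turn to the choice of the cover for the targets $\C_p$. Section \ref{sec:V} evaluates their price, and section \ref{sec:proc} gives a calibration method.

\subsection{The price of a given level of protection}\label{sec:V}

As in \cite{LN}, we take a score $T(\W)$ as given. Let $U=S_T(T(\W))$, where $S_T(t)=P(T(\W)\ge t)$. Then $R=1/U$ is the return period of the observed score.

\begin{assum}\label{a:mono}
The law of $T(\W)$ is continuous, and $P(Y>y|\W)=S(y|U)$ for a family of survival functions such that $S(y|u)$ is non-increasing in $u$.
\end{assum}

In words, the score carries the information of the covariates about the loss, and higher scores indicate larger losses. For a variable $\xi\ge0$, let $\VaR_p(\xi)=\inf\{x\ge0:P(\xi>x)\le p\}$. Define
$$\tau(x)=\min\Big\{\max\Big(x,\frac nr\Big),\frac mr\Big\},\qquad V(p)=E[\min(Y,\VaR_p(Y))]+\VaR_p\Big(\frac Y{\tau(R)}\Big).$$

\begin{theorem}\label{th:V}
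Under Assumption \ref{a:mono}, for every $p>0$,
$$\frac1{43}V\Big(\frac{4p}{\ell(1/2)}\Big)\le\rho(\C_p)\le2\Big(1+\log\frac mn\Big)V(p).$$
\end{theorem}

The proof is in section \ref{pf:V}. The first term of $V$ is an ordinary pure premium. The second is the cost of having finite data. It compares each loss with the return period of its index, clipped to the range $[n/r,m/r]$ defined by the two samples.

\subsection{A calibration that needs no loss model}\label{sec:proc}

Fix a budget parameter $b>0$. Define the empirical return period and the indemnity limit by
$$\hat R(\w)=\frac{m+1}{1+\#\{j\le m:T(\W_j)\ge T(\w)\}},\qquad
\hat s=\max\Big\{s\le\frac{bn}r:\frac1n\sum_{i\le n}\min(Y_i,s)\le3b\Big\}.$$
The contract and its premium are
\begin{equation}\label{eq:contract}
\hat X=\min(Y,\hat s)+b\Big(\tau(\hat R(\W))-\frac nr\Big),\qquad\hat\pi=b\Big(13+\log\frac mn\Big).
\end{equation}
The parametric part is triggered when the empirical return period exceeds $n/r$. It then grows linearly, until that period reaches $m/r$. It is added to the capped indemnity, whereas in \cite{LN} it replaces the indemnity. Taking a truncated reciprocal of a rank is a familiar way to turn a p-value into an e-value, see \cite{VW}.

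\begin{theorem}\label{th:proc}
The procedure (\ref{eq:contract}) is safe. If the law of $T(\W)$ is continuous and $b\ge4V(p)$, then $\PP_P(G(\hat X)\le p)\ge1-2\delta$.
\end{theorem}

Under Assumption \ref{a:mono}, (\ref{eq:conv}) with $\theta=1/2$ and Theorem \ref{th:V} give a converse. A safe procedure reaches a gap $p$ for a premium below $V(4p/\ell(1/2))/344$ with probability at most $\delta^{1/16}$. So (\ref{eq:contract}) is optimal for all these laws and all budgets, up to a constant in the gap and a factor of order $1+\log(m/n)$ in the price. We have not optimized the numerical constants. For fixed $\delta$, the logarithm cannot be avoided over this class, as the following bounded losses show.

\begin{proposition}\label{pr:log}
Let $\mathcal X=\{8n2^j:j=0,1,\dots\}\cap[0,m/r]$. For $x\in\mathcal X$, let $P_x$ be the law under which $W$ is uniform on $(0,1)$, $T(W)=1/W$ and $Y=x\mathbf 1_{W<1/x}$. It satisfies Assumption \ref{a:mono}, and $\rho(\C_p)\le5$ for all $p$. If a safe procedure with constant premium $B$ achieves $G(\hat X)\le\ell(1/2)/(2x)$ with probability at least $3/4$ under each $P_x$, then
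$$B\ge\frac1{128}\log_2\frac m{8nr}.$$
\end{proposition}

Both results are proved in section \ref{pf:proc}.

\section{Hybrid cover versus capped indemnity}\label{sec:comp}

We now ask what the additional covariate observations are worth. We take $p=n^{-a}$ with $a>1$ fixed, so that the cover must reach beyond the observed losses. Let $s_p$ be the smallest cap such that $\min(Y,s_p)\in\C_p$. In the first model, the index drives the scale of the loss.

\begin{theorem}\label{th:scale}
Let the law of $T(\W)$ be continuous and $Y=R^\gamma\xi$, where $\xi$ is independent of $\W$, $P(\xi>x)=x^{-1/\zeta}$ for $x\ge1$, and $0<\zeta<\gamma$. Fix $\delta$ and let $m=\lceil n^\nu\rceil$ with $\nu>1$. Then $\pi^*(\C_p)=n^{\beta+o(1)}$, where
$$\beta=\max\{0,\ \gamma-1+\zeta(a-1),\ \gamma a-\min(a,\nu)\}.$$
The contract (\ref{eq:contract}) reaches the gap $p$ with probability at least $1-2\delta$ for a premium $n^{\beta+o(1)}$. If only capped indemnities are allowed, the exponent is $\max(0,\gamma a-1)$, which exceeds $\beta$ whenever $\gamma a>1$.
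\end{theorem}

For example, take $\gamma=0.7$, $\zeta=0.2$ and $\nu=1.75$. For a premium $n^{o(1)}$, a capped indemnity brings the gap down to about $n^{-1.43}$, and the hybrid contract to about $n^{-2.5}$. If $\gamma-\zeta\ge1$, which requires an infinite mean, and $\nu\ge a$, then $\beta=a(\gamma-1)$. This is the exponent of the pure premium $E[\min(Y,s_p)]$: on this scale, index data fully make up for the missing loss data.

In the second model, the covariates drive the tail index. The following condition is part of Assumption 1 of \cite{LN}, with the additional requirement that this index be bounded.

\begin{assum}\label{a:LN}
For a slowly varying function $l^0$, constants $c,C>0$ and all $y\ge1$,
$$c\,l^0(y)y^{-1/\gamma(\W)}\le P(Y>y|\W)\le C\,l^0(y)y^{-1/\gamma(\W)},$$
where $\gamma(\W)>0$ and $\gamma_+=\esssup\gamma(\W)<\infty$.
\end{assum}

\begin{theorem}\label{th:index}
Under Assumption \ref{a:LN}, if $r=n^{o(1)}$, then for any sequence $m>n$,
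$$\rho(\C_p)\sim E[\min(Y,s_p)]+\frac{rs_p}n.$$
This value is asymptotically attained by $\min(Y,s_p)$, priced by (\ref{eq:Pi}) with $\phi=0$. If also $r\to\infty$, the same equivalent holds for $\pi^*(\C_p)$.
\end{theorem}

The proofs are in section \ref{pf:comp}. In this second model, neither a parametric layer nor any amount of index data lowers the price to first order. Assumption \ref{a:LN} prevents large losses from concentrating on sufficiently rare values of the covariates. There is no contradiction with the simulations of \cite{LN}, which use moderate thresholds and allow a smaller loading on the parametric part.

\section{Conclusion}

We determined the least premium at which a coverage target can be sold safely from a small sample of losses and a large sample of covariates. The difference between the two sample sizes is enough to justify placing a parametric layer on top of a capped traditional one: no other architecture can asymptotically improve the price by more than a factor $e/(e-1)$. The two models of section \ref{sec:comp} also indicate how to choose an index for the far tail. Its rare values should signal a large scale of loss, and a change in the tail index alone is not enough.

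Our notion of safety is demanding. An insurer who trusts a parametric tail model, or a known bound on the distance to it, may charge less. Three questions remain open: the least premium under such partial knowledge, the exact constant in Theorem \ref{th:main} for fixed $\delta$, and the cost of learning the score $T$ from the data.

\section{Appendix}\label{sec:app}

Section \ref{pf:lem} proves Lemma \ref{lem:safe} and a duality lemma. The following sections prove the results in the order in which they were stated. For a positive integrable function $q(y,\w)$, let $\bar q=E[q|\W]$ and
$$\psi(x)=x-1-\log x,\qquad D(q)=nE[\psi(q)]+kE[\psi(\bar q)].$$
Let $\Q_0$ be the set of Borel functions $q$ that are bounded above and away from zero. Let $\Q$ be the set of $q\in\Q_0$ such that $D(q)\le r$ and $q=1$ on $\{y>y_0\}$ for some $y_0$. Both sets are convex. The functional $D$ is convex, and it is continuous in $L^1(P)$ on $\{q\ge\varepsilon\}$ for each $\varepsilon>0$, because $\psi$ is Lipschitz on $[\varepsilon,\infty)$. Recall that $\chi=1-1/e$.

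\subsection{Safety and duality}\label{pf:lem}

\textbf{Proof of Lemma \ref{lem:safe}.} By independence and $1-x\le e^{-x}$,
$$\EE_Q[e^{r-\Pi/\kappa}]=\Big(1-\frac{E_Q[Z]}{n\kappa}\Big)^n\Big(1-\frac{E_Q[\phi]}{k\kappa}\Big)^k\le e^{-E_Q[\phi+Z]/\kappa}.$$
Markov's inequality gives the result.

\begin{lemma}\label{lem:dual}
For every cover $X$, $\rho(X)=\sup_{q\in\Q}E[qX]$. Moreover, for every positive integrable $q$ with $D(q)<\infty$,
\begin{equation}\label{eq:weak}
E[qX]\le\max(1,D(q)/r)\,\rho(X).
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} We have $qx\le\psi(q)+\Lambda(x)$, with equality if $q=1/(1-x)$. For a split of $X$ this gives
$$E[qX]=E[qZ]+E[\bar q\phi]\le J+\kappa(D(q)-r).$$
Since $r\kappa\le J$, (\ref{eq:weak}) follows. It remains to show that $\rho(X)\le v:=\sup_{\Q}E[qX]$ when $v<\infty$.

\emph{Step 1: a multiplier.} Let $q\in\Q_0$ with $D(q)\le r$, and let $0<\theta<1$. The function equal to $\theta+(1-\theta)q$ on $\{y\le y_0\}$ and to $1$ elsewhere belongs to $\Q$ for $y_0$ large. By Fatou's lemma, $E[qX]\le v$. Since $D(1)=0<r$, the Lagrange multiplier theorem for convex programs provides $\kappa_0\ge0$ such that
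\begin{equation}\label{eq:lag}
E[qX]-\kappa_0D(q)\le v-\kappa_0r
\end{equation}
for all $q\in\Q_0$. By truncation, this extends to all integrable $q$ bounded away from zero. For $q=1+t\mathbf 1_A$ we have $D(q)\le mtP(A)$. Letting $t\to\infty$ shows that $X\le m\kappa_0$ a.s.

\emph{Step 2: construction of the split.} Fix $\kappa>\kappa_0$ and a regular conditional law given $\W$. Let $H(\w)\le m\kappa_0$ be the conditional essential supremum of $X$. Put $t_0=(H-n\kappa)_+$ and $t_1=kH/m$, so that $t_0\le t_1<k\kappa$. On $[t_0,t_1]$, consider
$$A_\w(t)=E\Big[\Big(1-\frac{X-t}{n\kappa}\Big)^{-1}\Big|\W=\w\Big],\qquad B(t)=\Big(1-\frac t{k\kappa}\Big)^{-1}.$$
The function $A_\w$ is decreasing and continuous, with the value $+\infty$ allowed at $t_0$. The function $B$ is increasing and continuous. Also $A_\w(t_1)\le(1-H/(m\kappa))^{-1}=B(t_1)$.

Let $\phi(\w)$ be the smallest $t\in[t_0,t_1]$ with $A_\w(t)\le B(t)$. It is measurable by monotonicity. Put $Z=\min(X-\phi,n\kappa)$, which equals $X-\phi$ a.s., and
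$$q_0=\Big(1-\frac Z{n\kappa}\Big)^{-1}\ge\frac nm,\qquad\Delta=B(\phi)-E[q_0|\W]\ge0.$$
The functions $B(\phi)$ and $\Delta$ are bounded by $(1-\kappa_0/\kappa)^{-1}$. Where $\Delta>0$, continuity forces $\phi=t_0$. There we also have $t_0>0$, since otherwise $A_\w(0)\ge1=B(0)$. Hence $\phi=H-n\kappa$ where $\Delta>0$.

\emph{Step 3: conclusion.} For $\varepsilon>0$, let $g=\mathbf 1_{X>H-\varepsilon}/P(X>H-\varepsilon|\W)$ and $q=q_0+\Delta g$. Then $\bar q=B(\phi)$, and $\psi(q)\le\psi(q_0)+\Delta g$ because $\psi'\le1$. Using the equality case above twice,
\begin{align*}
E[qX]-\kappa D(q)&\ge E[q_0Z-n\kappa\psi(q_0)]+E[\bar q\phi-k\kappa\psi(\bar q)]+E[\Delta g(Z-n\kappa)]\\
&\ge J(\kappa,\phi,Z)-r\kappa-\varepsilon E[\Delta].
\end{align*}
By (\ref{eq:lag}) and $D\ge0$, the left side is at most $v-\kappa_0r$. Letting $\varepsilon\to0$ gives $\rho(X)\le v+(\kappa-\kappa_0)r$. It remains to let $\kappa\downarrow\kappa_0$. \hfill$\square$

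\subsection{Proof of Theorem \ref{th:main}}\label{pf:main}

\textbf{Step 1: one alternative for the whole target.} Let $0<b<\rho(\C)$. We claim that some $q\in\Q$ satisfies $E[qX]\ge b$ for all $X\in\C$.

Suppose not. Then for every $q\in\Q$ there is $X\in\C$, necessarily integrable, with $E[qX]<b$. Let $(q_j)$ be dense in $\Q$ for the $L^1(P)$ norm, with $q_1=1$. For each $N$, the convex set $\{(E[q_jX])_{j\le N}:X\in\C\cap L^1\}$ meets $(-\infty,b)^N$. Otherwise, separation would give a convex combination $q$ of $q_1,\dots,q_N$ with $E[qX]\ge b$ on $\C\cap L^1$. So there are $X_N\in\C$ with $E[q_jX_N]<b$ for $j\le N$.

The theorem of \cite{K} states that a sequence bounded in $L^1$ has a subsequence whose Ces\`aro means converge a.s.\ to an integrable limit. Here the limit $X$ belongs to $\C$. By Fatou's lemma, $E[q_jX]\le b$ for all $j$. Each $q\in\Q$ is an almost sure limit of a sequence of the $q_j$, so $E[qX]\le b$ as well. Lemma \ref{lem:dual} gives $\rho(X)\le b$, a contradiction.

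\textbf{Step 2: an elementary inequality.} For $0<\theta<1$, $t=1-\theta$ and $x>0$,
\begin{equation}\label{eq:elem}
(\theta+tx)^{-\theta}\le1-\theta t(x-1)+\theta(1-\theta/2)\psi(x).
\end{equation}
Both sides have the same value and derivative at $x=1$. The second derivative of the right side is $\theta x^{-2}(1-\theta/2)$. With $u=tx/(\theta+tx)$, that of the left side is $\theta x^{-2}(1+\theta)u^2((1-u)/\theta)^\theta$. Maximizing at $u=2/(2+\theta)$,
$$(1+\theta)u^2\Big(\frac{1-u}\theta\Big)^\theta\le\frac{4(1+\theta)}{(2+\theta)^2}(2+\theta)^{-\theta}\le2^{-\theta}\le1-\frac\theta2.$$
This proves (\ref{eq:elem}).

\textbf{Step 3: change of measure.} Take $q$ from Step 1. By Jensen's inequality $m\psi(E[q])\le r$. Since $\psi(x)\ge(\sqrt x-1)^2$, we get $E[q]\le\omega$. Let $z=\theta+tE[q]\le\omega$ and $dQ=z^{-1}(\theta+tq)\,dP$. Then $E_Q[X]\ge tb/\omega$ for all $X\in\C$. By safety, the event $A=\{\hat X\in\C,\ \hat\pi<tb/\omega\}$ has $\PP_Q(A)\le\delta$.

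The likelihood ratio of the data is
$$\mathcal L=\frac{d\PP_P}{d\PP_Q}=\prod_{i\le n}\frac z{\theta+tq(Y_i,\W_i)}\prod_{n<j\le m}\frac z{\theta+t\bar q(\W_j)}.$$
Apply (\ref{eq:elem}) to each factor, together with $1+x\le e^x$ and $z^\theta\le e^{\theta t(E[q]-1)}$. The linear terms cancel, and $\EE_P[\mathcal L^\theta]\le e^{\theta(1-\theta/2)D(q)}$. H\"older's inequality and $D(q)\le r$ give
$$\PP_P(A)\le\EE_P[\mathcal L^\theta]^{1/(1+\theta)}\,\PP_Q(A)^{\theta/(1+\theta)}\le\exp\Big(-\frac{\theta^2r}{2(1+\theta)}\Big)\le\delta^{\theta^2/4}.$$
Letting $b\uparrow\rho(\C)$ proves (\ref{eq:conv}), which is trivial if $\rho(\C)=0$. Integrating over $\theta$ gives the lower bound on $\pi^*(\C)$.

\textbf{Step 4: upper bound.} Take a split of some $X\in\C$ and sell $\phi+Z\in\C$ at the premium $\Pi_+$. By Lemma \ref{lem:safe} this is safe, and $\EE_P[\Pi_-]\le\int_0^\infty\delta e^{-x/\kappa}dx=\delta\kappa\le\delta J$. Hence $\EE_P[\Pi_+]\le(1+\delta)J$. \hfill$\square$

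\subsection{Proof of Theorem \ref{th:hyb}}\label{pf:hyb}

Put $s=n\kappa$ and $H=1+\phi/s$, so that $0\le X\le sH$. Define
$$\kappa'=\kappa/\chi,\qquad\phi'=(\phi-s\log H)/\chi=s\psi(H)/\chi,\qquad Z'=(X-\phi')_+.$$
Clearly $0\le\phi'\le k\kappa'$. The inequality $\chi x-s\psi(H)\le x/H$ is affine in $x$. It holds at $x=0$, and at $x=sH$ it reads $\log H\le H/e$. It therefore holds at $x=X$, and $Z'/(n\kappa')\le X/(sH)\le1$. So we have a hybrid split, and
$$n\Lambda\Big(\frac{Z'}{n\kappa'}\Big)\le n\Lambda\Big(\frac X{sH}\Big)=n\Lambda\Big(\frac Z{n\kappa}\Big)+n\log H.$$
Since $\Lambda'\ge1$ on $[0,1)$,
$$k\Lambda\Big(\frac{\phi'}{k\kappa'}\Big)\le k\Lambda\Big(\frac\phi{k\kappa}\Big)-n\log H.$$
Adding these inequalities and taking expectations gives $J(\kappa',\phi',Z')\le J(\kappa,\phi,Z)/\chi$.

For sharpness, let $W$ be uniform on $(0,1)$, $A=\{W\le r/n\}$, $P(Y>1|W)=\varepsilon\mathbf 1_A$ and $X=\mathbf 1_{Y>1}\mathbf 1_A$. A hybrid split paying at least $X$ has $n\kappa+\phi\ge1$ a.s.\ on $A$. Hence $J\ge r\kappa+E[\phi]\ge r/n$. Now consider the split with $\phi=\chi\mathbf 1_A$, $Z=X-\phi$ and $n\kappa=s>1/e$. As $\varepsilon\to0$ and $k\to\infty$, its cost tends to
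$$\frac rn\{s+\chi-s\log(1+\chi/s)\}.$$
This tends to $\chi r/n$ as $s\downarrow1/e$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:adapt}}\label{pf:adapt}

\textbf{Step 1: safety.} Each $(\kappa,\phi_\kappa,Z_\kappa)$ is a split of $\chi X$. Let $\mu=\chi E_Q[X]$. If $\hat\pi_X<E_Q[X]$, some $\kappa\in\mathcal K$ satisfies $\kappa<\mu/r$ and $\Pi_\kappa<(1-\eta)\mu$. By Lemma \ref{lem:safe}, this has probability at most
$$\delta\sum_{i\ge0}e^{-\eta r(1+\eta)^i}\le\delta\sum_{i\ge0}e^{-\sqrt r-i}\le\delta.$$

\textbf{Step 2: expected premium.} Take a split $(\kappa,\phi,Z)$ of $X$ with finite cost $J$. Under Assumption \ref{a:supp}, $X\le n\kappa+\phi$ a.s.\ implies $h\le n\kappa+\phi$ a.s., and so $\sup h\le m\kappa$. The quantity $J-r\kappa$ is non-increasing in $\kappa$, because $\Lambda$ is convex and $\Lambda(0)=0$. At the cost of a factor $1+\eta$ in $J$, we may thus assume $\kappa\in\mathcal K$.

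Put $u=(\phi-\phi_\kappa)/(n\kappa)\ge0$ and $z=(X-\phi_\kappa)/(n\kappa)\le1$, so that $Z/(n\kappa)=z-u$ a.s. We claim that
$$k\Lambda\Big(\frac{\phi_\kappa}{k\kappa}\Big)\le k\Lambda\Big(\frac\phi{k\kappa}\Big)-nu,\qquad\Lambda\Big(\frac{Z_\kappa}{n\kappa}\Big)\le\Lambda(z-u)+u.$$
The first inequality follows from $\Lambda'\ge1$ on $[0,1)$. For the second, if $z\ge0$, then $Z_\kappa/(n\kappa)\le\chi z$ and $\Lambda(\chi z)\le z\Lambda(\chi)=z\le\Lambda(z-u)+u$. If $z<0$, then $Z_\kappa/(n\kappa)\le z$, and we use $\Lambda'\le1$ on $(-\infty,0]$.

It follows that $\EE_P[\Pi_\kappa]\le J$. By Lemma \ref{lem:safe}, $\EE_P[(r\kappa-\Pi_\kappa)_+]\le\kappa\le\eta^2J$. The upper bound follows.

\textbf{Step 3: sharpness.} Let $W$ be uniform on $(0,1)$. Given $W$, let $Y$ follow a fixed Pareto law on $(1,\infty)$ with probability $\alpha(W)>0$, and be zero otherwise. Assumption \ref{a:supp} holds. Put $\alpha_0=r/((e-2)n)$, and let $P_0$ correspond to $\alpha\equiv\alpha_0$.

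Take $q=e$ on $\{Y>1\}$ and $q=(1-e\alpha_0)/(1-\alpha_0)$ elsewhere. Under $P_0$, $\bar q=1$ and $D(q)=n\{(e-2)\alpha_0+O(\alpha_0^2)\}\sim r$. By (\ref{eq:weak}) and Theorem \ref{th:main},
$$\EE_{P_0}[\hat\pi]\ge(1-o(1))\,e\alpha_0.$$

Now cut $(0,1)$ into $M$ equal cells. Independently on each cell, set $\alpha=1$ with probability $\alpha_0$ and $\alpha=1/M$ otherwise. Keep $n,m,r$ fixed and let $M\to\infty$. With probability tending to one, the $n$ labeled points lie in distinct cells. So the law of the data, averaged over $\alpha$, tends to $\PP_{P_0}$ in total variation. Since $\hat\pi\ge0$, the lower limit of the average of $\EE_P[\hat\pi]$ is at least $\EE_{P_0}[\hat\pi]$.

On the other hand, use the split $\phi=\mathbf 1_{\alpha=1}$, $Z=X-\phi$, $n\kappa=s$, with $s>1$ fixed. The average of $\rho(X)$ is at most
$$\frac{rs}n+\alpha_0k\kappa\Lambda\Big(\frac1{k\kappa}\Big)+\frac{s\Lambda(1/s)}M.$$
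The last term vanishes as $M\to\infty$. Since $k\kappa=ks/n\to\infty$, the first two equal $\alpha_0\{(e-2)s+1+o(1)\}$. The supremum of a ratio is at least the ratio of the averages, and $s\downarrow1$ gives $e/(e-1)$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:V}}\label{pf:V}

\textbf{Lower bound.} Let $X\in\C_p$ with $\rho(X)<b$, and put $p'=p/\ell(1/2)$. By (\ref{eq:G}) and (\ref{eq:Jlow}), $P(Y>2X)\le p'$ and $E[X]\le b$.

Let $v=\VaR_{4p'}(Y)$. If $v>0$ then $P(Y\ge v)\ge4p'$. So in all cases $vp'\le E[\min(Y,v)]/4$. From $\min(Y,v)\le2X+v\mathbf 1_{Y>2X}$ we obtain $E[\min(Y,v)]\le3b$.

Next take $\kappa,\phi$ as in (\ref{eq:struct}), and let $B_j=\{2^{-j-1}<U\le2^{-j}\}$ for $j\ge0$. By Markov's inequality, $P(\phi>2^{j+3}b)\le2^{-j-2}$. Hence, on a $\W$-measurable subset of $B_j$ of probability at least $2^{-j-2}$,
$$2X\le\min\{4bm/r,\ 4bn/r+2^{j+4}b\}\le20b\,\tau(2^j).$$
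Write $\sigma_j=S(20b\,\tau(2^j)|2^{-j})$. Assumption \ref{a:mono} gives $p'\ge\sum_{j\ge1}2^{-j-2}\sigma_j$. On $B_{j-1}$ we have $U>2^{-j}$ and $\tau(R)\ge\tau(2^j)/2$. Using the assumption again,
$$P(Y>40b\,\tau(R))\le\sum_{j\ge1}2^{-j}\sigma_j\le4p'.$$
Thus $V(4p')\le43b$.

\textbf{Upper bound.} Let $v=\VaR_p(Y)$ and $b>\VaR_p(Y/\tau(R))$. Consider the split
$$\kappa=2b/r,\qquad\phi=b(\tau(R)-n/r),\qquad Z=\min(Y,v,bn/r).$$
If $v\le bn/r$, then $Y>\phi+Z$ implies $Y>v$. Otherwise it implies $Y>b\tau(R)$. In both cases $\phi+Z\in\C_p$. We have $E[\phi]=b\log(m/n)$, and $\Lambda(x)\le2x$ on $[0,1/2]$. Hence $J\le2b+2E[\min(Y,v)]+2b\log(m/n)$. \hfill$\square$

\subsection{Proofs of Theorem \ref{th:proc} and Proposition \ref{pr:log}}\label{pf:proc}

For a sum $\Sigma$ of independent $[0,1]$-valued variables, we use $\EE[e^{\Sigma}]\le e^{(e-1)\EE[\Sigma]}$ and $\EE[e^{-\Sigma}]\le e^{-\chi\EE[\Sigma]}$. For $s\le bn/r$, these bounds apply to $\Sigma(s)=\frac r{bn}\sum_{i\le n}\min(Y_i,s)$.

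\textbf{Step 1: cost of the traditional part.} Fix any law $Q$, and suppose $E_Q[\min(Y,\hat s)]>8b$. The smallest $s_0$ with $E_Q[\min(Y,s_0)]=8b$ is deterministic and satisfies $s_0\le\hat s$. Then $\Sigma(s_0)\le3r$, while its mean is $8r$. This has probability at most $e^{3r-8\chi r}\le\delta^2$.

\textbf{Step 2: cost of the parametric part.} Let $\hat\phi$ be the second term of $\hat X$, and $a_i=b\{\tau((m+1)/i)-n/r\}$ for $1\le i\le m+1$. Represent the scores as a non-increasing function of independent uniform variables. Ties can only decrease $\hat R$, so $E_Q[\hat\phi]\le\sum_ia_iD_i$, where the $D_i$ are the spacings of $m$ uniform points.

We can write $D_i=\xi_i/\sum_j\xi_j$ with independent standard exponential variables $\xi_j$, whose sum is independent of the vector $(D_j)$. Thus $D_i$ is the conditional expectation of $\xi_i/(m+1)$ given this vector. Put $x_i=ra_i/(2b(m+1))\le\frac12\min(1,r/i)$. By Jensen's inequality,
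$$\log\EE_Q\Big[\exp\Big(\frac r{2b}E_Q[\hat\phi]\Big)\Big]\le\sum_i\Lambda(x_i)\le\sum_i(x_i+x_i^2)\le\frac r2\log\frac mn+\frac r2.$$
The last step uses $\sum_i\min(1,r/i)^2\le2r$ and
$$\frac1{m+1}\sum_ia_i=b\int_{n/r}^{m/r}\frac{\#\{i:(m+1)/i>x\}}{m+1}\,dx\le b\log\frac mn.$$
So $E_Q[\hat\phi]>b(5+\log(m/n))$ with probability at most $\delta^2$. Since $2\delta^2\le\delta$, the procedure is safe.

\textbf{Step 3: protection.} Let $v=\VaR_p(Y)$ and $s_1=\min(v,bn/r)$. The mean of $\Sigma(s_1)$ under $P$ is at most $r$. Hence $\PP_P(\hat s<s_1)\le e^{(e-1)r-3r}\le\delta$.

Let $U_j=S_T(T(\W_j))$ and $M(u)=\#\{j\le m:U_j\le u\}$. The process $M(u)/u$ is a reverse martingale. With $u_0=r/m$, Doob's inequality gives
$$\PP_P\Big(\sup_{u_0\le u\le1}u_0M(u)/u>3r\Big)\le e^{-3r}\EE_P[e^{M(u_0)}]\le\delta.$$
Outside this event, $1+M(u)\le4\max(mu,r)$ for all $u$, and so $\tau(\hat R)\ge\tau(R)/4$.

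Suppose that neither event occurs. If $v\le bn/r$, then $Y>\hat X$ implies $Y>v$. Otherwise $\hat s=bn/r$, and $Y>\hat X$ implies $Y>b\tau(\hat R)\ge V(p)\tau(R)$. In both cases $G(\hat X)\le p$. \hfill$\square$

\medskip
\textbf{Proof of Proposition \ref{pr:log}.} We may assume that $\mathcal X$ is non-empty, so that $k\ge7m/8$. Under $P_x$, the split $\phi=x\mathbf 1_{W<1/x}$, $Z=0$, $\kappa=2x/k$ covers the loss in full and has $J\le2m/k+2\le5$.

Let $A_x$ be the event that $\{w\in(0,1/x):\hat X(x,w)\ge x/2\}$ has Lebesgue measure at least $1/(2x)$. By (\ref{eq:G}), $\PP_{P_x}(A_x)\ge3/4$. We use two more laws with $W$ uniform. Under $P_0$, $Y=0$. Under $Q$, given $W=w$, $Y$ equals $x$ with probability $xw/2$ for each $x\in\mathcal X$ with $x<1/w$, and is zero otherwise. These probabilities sum to at most one.

Under all these laws, $Y=0$ when $W\ge1/(8n)$. The laws of the data under $P_x$ and under $Q$ are therefore within $1/8$ of $\PP_{P_0}$ in total variation. So $\PP_{P_0}(A_x)\ge5/8$ for each $x$. Consequently, at least a quarter of the events $A_x$ occur with probability at least $1/2$ under $P_0$, and at least $3/8>\delta$ under $Q$. On $A_x$,
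$$E_Q[\hat X\mathbf 1_{Y=x}]\ge\frac x2\int_0^{1/(2x)}\frac{xw}2\,dw=\frac1{32}.$$
Safety forces $B\ge|\mathcal X|/128$, and $|\mathcal X|\ge\log_2(m/(8nr))$. \hfill$\square$

\subsection{Proofs of Theorems \ref{th:scale} and \ref{th:index}}\label{pf:comp}

Write $S(y)=P(Y>y)$ and $s=s_p$. For $n$ large, $E[\ell(s/Y)]=p$, so that $\ell(1/2)S(2s)\le p\le S(s)$.

\textbf{Proof of Theorem \ref{th:scale}.} Assumption \ref{a:mono} holds. By Theorems \ref{th:main}, \ref{th:V} and \ref{th:proc}, the first two claims follow if $V(Cp)=n^{\beta+o(1)}$ for each fixed $C>0$. Since $S(y)\asymp y^{-1/\gamma}$, the first term of $V(Cp)$ has exponent $\max(0,a(\gamma-1))$.

For the second term, write $R=n^u$ and $\xi=n^{\zeta v}$. The variables $u,v$ are independent and exponential with rate $\log n$. Up to bounded factors, $Y/\tau(R)=n^{F(u,v)}$, where
$$F(u,v)=\gamma u+\zeta v-\min\{\max(u,1),\nu\}.$$
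For each $\varepsilon>0$, $P(u+v>a+\varepsilon)=o(p)$. Every fixed non-empty open subset of the triangle $\{u,v\ge0,\ u+v\le a\}$ has probability much larger than $p$. By continuity of $F$, the exponent of the second term is the maximum of $F$ on this triangle.

The maximum lies on $v=a-u$. Along this side, $F$ increases on $[0,1]$, is affine on $[1,\min(a,\nu)]$, and increases beyond $\nu$. It is thus maximal at $u=1$ or $u=a$, where it equals $\gamma-1+\zeta(a-1)$ and $\gamma a-\min(a,\nu)$. The latter is at least $a(\gamma-1)$, which gives $\beta$.

A capped indemnity in $\C_p$ belongs to the target $\{X\ge\min(Y,s)\}$, and $s\asymp n^{\gamma a}$. Since $Y$ is unbounded given $\W$, (\ref{eq:struct}) applied to a member of this target gives $n\kappa+\phi\ge s$ a.s., whence $2b\ge rs/n$. Also $b\ge E[\min(Y,s)]$, which is bounded away from zero. By Theorem \ref{th:main}, the exponent is at least $\max(0,\gamma a-1)$. The split $\phi=0$, $Z=\min(Y,s)$, $n\kappa=2s$ has $J\le2rs/n+2E[\min(Y,s)]$ and attains it. \hfill$\square$

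\medskip
\textbf{Proof of Theorem \ref{th:index}.} Under Assumption \ref{a:LN}, both $S(y)$ and $\esssup P(Y>y|\W)$ are $y^{-1/\gamma_++o(1)}$. In particular $s=n^{a\gamma_++o(1)}$.

Let $g=-(s/Y)\ell'(s/Y)$, where $\ell'$ is the right derivative. By convexity, $0\le g\le\mathbf 1_{Y>s}$, and $g\ge(s/Y)\ell(s/Y)$. So $g\ge s^{-\varepsilon}\ell(1/2)$ on $\{2s<Y\le s^{1+\varepsilon}\}$ for each $\varepsilon>0$. It follows that $E[g]=s^{-1/\gamma_++o(1)}$, and
$$\varepsilon_n:=\frac rn\esssup\frac{E[g|\W]}{E[g]}\le n^{-1+o(1)}\to0.$$
Convexity also gives $\ell(X/Y)\ge\ell(s/Y)-g(X-s)/s$. Thus $E[gX]\ge sE[g]$ for every $X\in\C_p$. Take
$$q=1+\frac rn\,\frac{g-E[g|\W]}{E[g]}.$$
Then $\bar q=1$, so that $D(q)$ does not depend on $m$, and
$$D(q)=-nE[\log q]\le nE\Big[\Lambda\Big(\frac{rE[g|\W]}{nE[g]}\Big)\Big]\le\frac r{1-\varepsilon_n}.$$
By (\ref{eq:weak}), every $X\in\C_p$ satisfies
\begin{equation}\label{eq:last}
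\rho(X)\ge(1-\varepsilon_n)^2\,(E[X]+rs/n).
\end{equation}
Conversely, fix $\varepsilon>0$ and take $\phi=0$, $Z=\min(Y,s)$, $n\kappa=(1+\varepsilon)s$. Then
$$J=(1+\varepsilon)rs/n+E[n\kappa\Lambda(Z/(n\kappa))],$$
and the integrand is at most $C_\varepsilon Z$ for a constant $C_\varepsilon$.

If $E[Y]<\infty$, the last expectation tends to $E[Y]$ by dominated convergence. Also, $G(X)\to0$ implies $\min(X,Y)\to Y$ in probability, so $\liminf\inf_{\C_p}E[X]\ge E[Y]$. If $E[Y]=\infty$, then $\gamma_+\ge1$ and $E[Z]\le s^{1-1/\gamma_++o(1)}=sn^{-a+o(1)}=o(s/n)$. In both cases, the upper bound matches (\ref{eq:last}) as $\varepsilon\to0$. The statement on $\pi^*$ follows from Theorem \ref{th:main}. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Ahmed et~al.(2025)]{AEZ} H.~Ahmed, J.~H.~J. Einmahl, and C.~Zhou. Extreme value statistics in semi-supervised models. \emph{Journal of the American Statistical Association}, 120, 2025.

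\bibitem[Angelopoulos et~al.(2023)]{PPI} A.~N. Angelopoulos, S.~Bates, C.~Fannjiang, M.~I. Jordan, and T.~Zrnic. Prediction-powered inference. \emph{Science}, 382:669--674, 2023.

\bibitem[Bahadur and Savage(1956)]{BS} R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27:1115--1122, 1956.

\bibitem[Carlier et~al.(2003)]{CDS} G.~Carlier, R.-A. Dana, and N.~Shahidi. Efficient insurance contracts under epsilon-contaminated utilities. \emph{Geneva Papers on Risk and Insurance Theory}, 28:59--71, 2003.

\bibitem[Csillag et~al.(2025)]{CSG} D.~Csillag, C.~J. Struchiner, and G.~T. Goedert. Prediction-powered e-values. In \emph{International Conference on Machine Learning}, 2025.

\bibitem[Deep et~al.(2025)]{DBJ} V.~Deep, A.~Bassamboo, and S.~Juneja. Asymptotic optimality theory of confidence intervals of the mean. Preprint, 2025.

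\bibitem[Doherty and Richter(2002)]{DR} N.~A. Doherty and A.~Richter. Moral hazard, basis risk, and gap insurance. \emph{Journal of Risk and Insurance}, 69:9--24, 2002.

\bibitem[Honda and Takemura(2010)]{HT} J.~Honda and A.~Takemura. An asymptotically optimal bandit algorithm for bounded support models. In \emph{Conference on Learning Theory}, 2010.

\bibitem[Koml\'os(1967)]{K} J.~Koml\'os. A generalization of a problem of Steinhaus. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 18:217--229, 1967.

\bibitem[Lee and Kim(2026)]{LK} S.~Y. Lee and J.~K. Kim. Statistical optimality of prediction-powered inference. arXiv:2606.08730, 2026.

\bibitem[Lopez and Nkameni(2025)]{LN} O.~Lopez and D.~Nkameni. Combination of traditional and parametric insurance: calibration method based on the optimization of a criterion adapted to heavy tail losses. arXiv:2507.18207, 2025.

\bibitem[Lopez and Thomas(2023)]{LT} O.~Lopez and M.~Thomas. Parametric insurance for extreme risks: the challenge of properly covering severe claims. Preprint, 2023.

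\bibitem[Louaas and Picard(2022)]{LP} A.~Louaas and P.~Picard. On the design of optimal parametric insurance. Working paper, 2022; also hal-04511811.

\bibitem[Santhanam and Anantharam(2015)]{SA} N.~Santhanam and V.~Anantharam. Agnostic insurability of model classes. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Shekhar and Ramdas(2023)]{SR} S.~Shekhar and A.~Ramdas. On the near-optimality of betting confidence sets for bounded means. arXiv:2310.01547, 2023.

\bibitem[Van Parys et~al.(2021)]{VEK} B.~P.~G. Van Parys, P.~Mohajerin Esfahani, and D.~Kuhn. From data to decisions: distributionally robust optimization is optimal. \emph{Management Science}, 67:3387--3402, 2021.

\bibitem[Vovk and Wang(2021)]{VW} V.~Vovk and R.~Wang. E-values: calibration, combination and applications. \emph{Annals of Statistics}, 49:1736--1754, 2021.

\bibitem[Waudby-Smith and Ramdas(2024)]{WR} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B}, 86:1--27, 2024.

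\bibitem[A.~Zhang et~al.(2019)]{ZBC} A.~Zhang, L.~D. Brown, and T.~T. Cai. Semi-supervised inference: general theory and estimation of means. \emph{Annals of Statistics}, 47:2538--2566, 2019.

\bibitem[J.~Zhang(2024)]{Zhang} J.~Zhang. Blended insurance scheme: a synergistic conventional-index insurance mixture. \emph{Insurance: Mathematics and Economics}, 119:93--105, 2024.

\bibitem[J.~Zhang et~al.(2019)]{ZTW} J.~Zhang, K.~S. Tan, and C.~Weng. Index insurance design. \emph{ASTIN Bulletin}, 49:491--523, 2019.

\end{thebibliography}
\end{document}
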